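# METRICALLY REGULAR NONSMOOTH GENERALIZED EQUATIONS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study generalized equations whose set-valued part is an arbitrary closed multifunction, and whose single-valued part has its increments approximated by a bounded convex set of linear operators. On a reflexive space, with any Banach space as the range, uniform metric regularity of the partial linearizations implies metric regularity of the generalized equation, provided the approximation error is less than the reciprocal of their regularity constant. The resulting estimate of the modulus is sharp, and the statement characterizes reflexivity. On arbitrary Banach spaces we prove it for a class of operator sets that includes all norm-compact ones and those generated by superposition operators in $L^\infty$. The proof replaces fixed-point arguments by a mean value theorem in which each operator is chosen before the increment to which it is applied.

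**Key words:** generalized equation, metric regularity, Lyusternik–Graves theorem, generalized Jacobian, reflexive space, mean value theorem.

**AMS subject classifications.** 49J52, 49J53, 47J07, 46B10, 90C31.

## 1 Introduction and the main result

Let $X$ and $Y$ be real Banach spaces, and let $\bar x$ solve the generalized equation (GE)

$$\Phi(x)+N(x)\ni 0. \tag{1.1}$$

Here $\Phi:X\to Y$ is single-valued, and $N$ is a multifunction from $X$ to $Y$ whose graph is assumed closed throughout. We ask when stable solvability of (1.1) can be deduced from that of its partial linearizations

$$F_J(x)=\Phi(\bar x)+J(x-\bar x)+N(x), \tag{1.2}$$

where $J$ lies in the space $\mathcal L(X,Y)$ of bounded linear operators. The closed ball with center $x$ and radius $r$ is written $B_r(x)$, and $B$ is the closed unit ball of $X$.

**Definition 1.1** A multifunction $F$ with $0\in F(\bar x)$ is *metrically regular* at $\bar x$, with constant $\ell>0$ and radius $\delta>0$, if

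$$\operatorname{dist}(x,F^{-1}(y))\le \ell\operatorname{dist}(y,F(x))\quad \forall\,x\in B_\delta(\bar x),\ \forall\,y\in B_\delta(0).$$

The *modulus* $\operatorname{reg}F$ is the infimum of the constants $\ell$ for which such a radius exists.

There are two classical answers to our question. One is Milyutin's form of the Lyusternik–Graves theorem. It admits any $N$, but requires $\Phi$ to be close to a single linear operator.

**Theorem 1.1** ([8]; see also [9, 14]) *Let $F$ have closed graph, and let $\operatorname{reg}F\le\ell$. If $g:X\to Y$ vanishes at $\bar x$ and is Lipschitz-continuous near $\bar x$ with constant $\mu<1/\ell$, then $\operatorname{reg}(g+F)\le\ell/(1-\ell\mu)$.*

The other extends the interior mapping theorem of Clarke and Pourciau. It admits a whole set of operators, but no set-valued part.

**Definition 1.2** Let $\mu\ge0$. A nonempty bounded convex set $K\subset\mathcal L(X,Y)$ is a *$\mu$-approximation* of $\Phi$ on $U\subset X$ if for all $x^1,x^2\in U$ there is $J\in K$ with

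$$\|\Phi(x^1)-\Phi(x^2)-J(x^1-x^2)\|\le\mu\|x^1-x^2\|. \tag{1.3}$$

For a locally Lipschitzian mapping between finite-dimensional spaces, Clarke's generalized Jacobian $\partial\Phi(\bar x)$ is a $\mu$-approximation near $\bar x$ for every $\mu>0$; see [11] and [15, Remark 2.2].

**Theorem 1.2** (Fabian and Preiss [11]) *Let $X$ be reflexive, and let $K$ be a $\mu$-approximation of $\Phi$ near $\bar x$. If $J(\ell B)$ contains the unit ball of $Y$ for every $J\in K$, and $\ell\mu<1$, then $\Phi$ maps each neighborhood of $\bar x$ onto a neighborhood of $\Phi(\bar x)$.*

For *strong* regularity, where solutions are also locally unique, the corresponding theorems of Robinson and Clarke were unified by Izmailov [15] in finite dimensions. Cibulka and Dontchev [2] carried his result over to Banach spaces under a compactness condition on $K$.

For metric regularity, unifications were obtained by Cibulka and Fabian [4] and by Cibulka, Dontchev and Veliov [3]. These are the results closest to ours. They require additional structure, such as convexity of the local solution sets of the linearized GEs together with compactness of $K$. If both spaces are Asplund, coderivative calculus [16] offers another route. That route is not available for range spaces such as $C[0,1]$, $L^1$ or $L^\infty$.

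We unify Theorems 1.1 and 1.2 with no further assumption on $N$ or $Y$. If $X$ is reflexive, nothing more is needed. Otherwise we use the following property, modeled on Beauzamy's uniformly convexifying operators [1]. For $\xi\in Y^*$, define the seminorm

$$q_\xi(d)=\sup_{J,J'\in K}|\langle\xi,(J-J')d\rangle|,\quad d\in X.$$

A set $\Xi\subset Y^*$ is *norming* if $\|y\|=\sup_{\xi\in\Xi}|\langle\xi,y\rangle|$ for all $y\in Y$.

**Definition 1.3** The set $K$ is *uniformly convexifying* if there is a norming set $\Xi$ with the following property. For each $\varepsilon>0$ there is $C>0$ such that every $\xi\in\Xi$ admits a convex function $Q:B\to[0,C]$ with

$$q_\xi(u-v)\le\varepsilon+\frac{Q(u)+Q(v)}2-Q\Big(\frac{u+v}2\Big)\quad\forall\,u,v\in B. \tag{1.4}$$

Every norm-compact set has this property (Remark 2.1). So do the noncompact sets associated with Lipschitzian superposition operators in $L^\infty$ (Corollary 3.1).

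**Theorem 1.3 (main result)** *Let $\bar x$ solve* (1.1)*, and let $K$ be a $\mu$-approximation of $\Phi$ on $B_\delta(\bar x)$, with $\|J\|\le L$ for all $J\in K$. Suppose that every $F_J$, $J\in K$, is metrically regular at $\bar x$ with constant $\ell$ and radius $\delta$, and that $\ell\mu<1$. Assume one of the following:*

*(a) $X$ is reflexive;*

*(b) $K$ is uniformly convexifying.*

*Then $\Phi+N$ is metrically regular at $\bar x$ with any constant $\kappa>\ell/(1-\ell\mu)$, and with a radius that depends only on $\ell$, $\delta$, $\mu$, $L$ and $\kappa$.*

The estimate is attained for $X=Y=\mathbb R$, $N\equiv\{0\}$, $K=\{1/\ell\}$ and $\Phi(x)=(1/\ell-\mu)x$. The class of spaces in (a) cannot be enlarged either.

**Theorem 1.4** *The conclusion of Theorem 1.3 holds on a Banach space $X$ for all $Y$, $\Phi$, $N$ and $K$ satisfying its hypotheses other than (a) and (b) if and only if $X$ is reflexive.*

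On an arbitrary space one can instead pay for the lack of compactness, as Páles [17] did for equations (see also [5]). A common radius is then unnecessary. Let $\chi(K)$ be the infimum of those $r$ for which $K$ is covered by finitely many balls of radius $r$ with centers in $K$.

**Corollary 1.1** *Let $X$ and $Y$ be any Banach spaces, let $\bar x$ solve* (1.1)*, and let $K$ be a $\mu$-approximation of $\Phi$ near $\bar x$. If $\operatorname{reg}F_J\le\ell$ for every $J\in K$, and $\ell(\mu+\chi(K))<1$, then*

$$\operatorname{reg}(\Phi+N)\le\frac{\ell}{1-\ell(\mu+\chi(K))}.$$

The difficulty behind all such results is a circularity. A step is found by solving the linearized GE for some $J$, whereas the operator in (1.3) depends on the step. In [15], Brouwer's theorem resolves this. A fixed-point argument, however, needs steps that can be chosen continuously, and metric regularity does not provide them. For example, the mapping $z\mapsto z^2/|z|$ of the complex plane is metrically regular at $0$ but has no continuous right inverse near $0$.

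We therefore do not look for a single operator. We make many short steps, each with its own operator, and choose these operators *in advance* so that the linear increments add up to almost the increment of $\Phi$. Proposition 2.1 shows that this is possible whatever the steps turn out to be.

Two ingredients come from the theory of sequential prediction. Step 2 of the proof in case (a) is the "follow the regularized leader" argument [20], with step lengths adapted to the path. The proof in case (b) averages over time scales. That device appears in the work of Drucker [10] and in recent work on swap regret and calibration [7, 12, 18, 19]. To our knowledge, its use in regularity theory is new, as is the argument covering all reflexive spaces.

Section 2 proves Theorems 1.3 and 1.4. Section 3 contains the proof of Corollary 1.1, applications to superposition operators and to strong regularity, and the parametric form of the main result.

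## 2 Proof of the main result

We begin with a test for condition (b) and with some terminology.

**Remark 2.1** Let $\Xi$ be norming. Suppose that for each $\varepsilon>0$ there is $C_0$ such that every $\xi\in\Xi$ admits a seminorm $h$, generated by a positive semidefinite bilinear form, with

$$q_\xi(d)\le\varepsilon\|d\|+h(d),\qquad h(d)\le C_0\|d\|\qquad\forall\,d\in X. \tag{2.1}$$

Then $K$ is uniformly convexifying. Indeed, the function $Q=h^2/\varepsilon$ satisfies

$$\frac{Q(u)+Q(v)}2-Q\Big(\frac{u+v}2\Big)=\frac{h(u-v)^2}{4\varepsilon}\ge h(u-v)-\varepsilon,$$

which gives (1.4) with $3\varepsilon$ in place of $\varepsilon$ and with $C=C_0^2/\varepsilon$.

If $K$ is compact, let $J_1,\dots,J_k$ be an $(\varepsilon/2)$-net in $K$, and let $\Xi$ be the unit ball of $Y^*$. Then (2.1) holds with $h(d)=2(\sum_i\langle\xi,J_id\rangle^2)^{1/2}$ and $C_0=2L\sqrt k$.

**Remark 2.2** Let $K$ be a $\mu$-approximation of $\Phi$ on $U$, bounded by $L$. Then $\Phi$ is Lipschitz-continuous on $U$ with constant $L+\mu$. For each pair $x^1,x^2\in U$, fix an operator $J[x^1,x^2]\in K$ satisfying (1.3).

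Call a pair $(a,\tau)$ *admissible* if $\tau>0$ and $B_\tau(a)\subset U$. A *path* for this pair is a mapping $x:[0,\tau]\to X$ with Lipschitz constant at most 1 and with $x(0)=a$.

A *rule* for $(a,\tau)$ assigns to each path a finite partition $0=t_0<\dots<t_k=\tau$ and operators $J_0,\dots,J_{k-1}\in K$, without anticipation. The latter means that if $i<k$ and another path coincides with $x$ on $[0,t_i]$, then it receives the same $t_0,\dots,t_{i+1}$ and the same $J_0,\dots,J_i$. The *remainder* of the rule is

$$R(x)=\Phi(x(\tau))-\Phi(a)-\sum_{i=0}^{k-1}J_i\big(x(t_{i+1})-x(t_i)\big).$$

Rules can be combined in two ways.

*Mixing.* Given finitely many rules and convex weights, superimpose their partitions. On each resulting interval, take the corresponding convex combination of the operators in force. It belongs to $K$. At each point of the joint partition, the current operator and the next partition point of every rule are already determined, so the result is a rule. Its remainder is the same convex combination of the remainders.

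*Concatenation.* Start with $s_0=0$. Knowing the path on $[0,s_i]$, choose $s_{i+1}\in(s_i,\tau]$ and a rule for the admissible pair $(x(s_i),s_{i+1}-s_i)$, and apply that rule on $[s_i,s_{i+1}]$. If $\tau$ is reached after finitely many choices for every path, the result is a rule. Its remainder is the sum of the remainders on the pieces.

The core of the proof is the following nonanticipating mean value theorem.

**Proposition 2.1** *In the setting of Remark 2.2, assume (a) or (b). Then for every $\varepsilon>0$ and every admissible pair $(a,\tau)$ there is a rule such that $\|R(x)\|\le(\mu+\varepsilon)\tau$ for all paths $x$.*

**Proof in case (a).** We use two facts about reflexive spaces.

- Every reflexive space has an equivalent locally uniformly rotund norm $|\cdot|$; that is, $2|\lambda_k|^2+2|\lambda|^2-|\lambda_k+\lambda|^2\to0$ implies $\lambda_k\to\lambda$ (Troyanski [22]).
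- If $u:B\to\mathbb R$ is continuous and bounded, there are functionals $p\in X^*$ of arbitrarily small norm such that $u-p$ attains its maximum on $B$ at a point to which every maximizing sequence converges in norm (Stegall [21]).

*Step 1: attainable bounds.* For a path $x$, let $m(x)=(x(\tau)-a)/\tau\in B$ be its mean velocity. Call a function $g:B\to\mathbb R$ *attainable* if for every $\eta>0$ and every admissible $(a,\tau)$ there is a rule with

$$\|R(x)\|\le\tau\big(\mu+g(m(x))+\eta\big)\quad\text{for all paths }x.$$

We must prove that the zero function is attainable.

By mixing, attainable functions form a convex set. This set is closed under uniform limits, and it contains every function that majorizes one of its members.

Put $c=2L+\mu$. For each $v\in B$, the function

$$g_v(m)=c\|m-v\|$$

is attainable. To see this, use the single operator $J=J[a+\tau v,a]$ on all of $[0,\tau]$. The remainder is

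$$\big[\Phi(x(\tau))-\Phi(a+\tau v)\big]+\big[\Phi(a+\tau v)-\Phi(a)-\tau Jv\big]+\tau J(v-m(x)),$$

and its norm is at most $\tau(\mu+c\|m(x)-v\|)$. Taking $v=0$, we see that the constant $c$ is attainable.

Let $Z=\mathbb R\times X$ with the maximum norm. Identify $\lambda=(\alpha,p)\in Z^*$ with the affine function $m\mapsto\alpha+\langle p,m\rangle$, so that $\|\lambda\|=|\alpha|+\|p\|$. Let $\Lambda$ be the set of attainable $\lambda\in Z^*$ with $\|\lambda\|\le c+2$. It is nonempty, convex, bounded and closed, and therefore weakly compact. Define

$$u(m)=\min_{\lambda\in\Lambda}\langle\lambda,(1,m)\rangle,\quad m\in B. \tag{2.2}$$

This function is Lipschitz-continuous, and $u\le c$.

*Step 2: the function $u$ is attainable.* Fix $\eta>0$. Let $P$ be the square of an equivalent locally uniformly rotund norm on $Z^*$, scaled so that $P\le1$ on $\Lambda$. Set

$$\Psi(z)=\min_{\lambda\in\Lambda}\big(\langle\lambda,z\rangle+\eta P(\lambda)\big),\quad z\in Z.$$

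By weak compactness and strict convexity, the minimum is attained at a unique point $\lambda(z)$.

The mapping $\lambda(\cdot)$ is norm-continuous. Indeed, let $z_k\to z$, and write $\lambda_k=\lambda(z_k)$, $\bar\lambda=\lambda(z)$ and $G=\langle\cdot,z\rangle+\eta P$. Since $\Lambda$ is bounded, $G(\lambda_k)\to G(\bar\lambda)$. Since $G((\lambda_k+\bar\lambda)/2)\ge G(\bar\lambda)$,

$$0\le\eta\Big(\frac{P(\lambda_k)+P(\bar\lambda)}2-P\Big(\frac{\lambda_k+\bar\lambda}2\Big)\Big)\le\frac{G(\lambda_k)-G(\bar\lambda)}2\to0.$$

Hence $\lambda_k\to\bar\lambda$.

Let $h(z)$ be the largest of the numbers $1,1/2,1/4,\dots$ such that $\|\lambda(z')-\lambda(z)\|\le\eta$ for all $z'\in B_{h(z)}(z)$. By continuity, $h$ is well defined and locally bounded away from zero.

Using $\lambda(z')$ as a trial point in the definition of $\Psi(z)$ gives $\langle\lambda(z'),z'-z\rangle\le\Psi(z')-\Psi(z)$. Consequently,

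$$\langle\lambda(z),z'-z\rangle\le\Psi(z')-\Psi(z)+\eta\|z'-z\|\quad\forall\,z'\in B_{h(z)}(z). \tag{2.3}$$

Now fix an admissible pair $(a,\tau)$. For a path $x$, put $z(t)=(t,\,x(t)-a)/\tau$, so that $\|z(t)-z(s)\|=|t-s|/\tau$. We define a rule by concatenation. At time $s_i$, let

$$z_i=z(s_i),\qquad s_{i+1}=\min\{\tau,\ s_i+\tau h(z_i)\},$$

and use on $[s_i,s_{i+1}]$ a rule that attains the affine function $\lambda(z_i)$ up to $\eta$. The process ends after finitely many steps, because $h$ is bounded away from zero on the compact set $z([0,\tau])$.

The remainder on $[s_i,s_{i+1}]$ has norm at most

$$(s_{i+1}-s_i)(\mu+\eta)+\tau\langle\lambda(z_i),z_{i+1}-z_i\rangle.$$

Summing these bounds and using (2.3), we obtain

$$\|R(x)\|\le\tau\big(\mu+2\eta+\Psi(1,m(x))-\Psi(0)\big)\le\tau\big(\mu+u(m(x))+3\eta\big),$$

since $\Psi(0)\ge0$ and $\Psi(1,m)\le u(m)+\eta$. Thus $u$ is attainable.

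*Step 3: $u\le0$.* Suppose that $u(m_0)>0$ for some $m_0\in B$. Apply Stegall's theorem with $\|p\|<\min\{1,u(m_0)/2\}$, and let $v$ be the maximizer of $u-p$. Then

$$u(v)\ge u(m_0)-2\|p\|>0.$$

The affine function $\lambda_0(m)=u(v)+\langle p,m-v\rangle$ majorizes $u$ on $B$. Put $r=u(v)/(2c+2)$. Since maximizing sequences converge to $v$, there is $\gamma>0$ such that $u\le\lambda_0-\gamma$ on $B\setminus B_r(v)$. Therefore

$$\begin{array}{lll}
u-\lambda_0\le0, & g_v-\lambda_0\le(c+1)r-u(v)=-u(v)/2 & \text{on } B\cap B_r(v),\\[2pt]
u-\lambda_0\le-\gamma, & g_v-\lambda_0\le2c+2 & \text{on } B\setminus B_r(v).
\end{array}$$

Choose $\theta\in(0,1)$ so small that

$$\beta=\min\{\theta u(v)/2,\ (1-\theta)\gamma-\theta(2c+2)\}>0.$$

Then $(1-\theta)u+\theta g_v\le\lambda_0-\beta$ on $B$. The left-hand side is attainable by Steps 1 and 2, and hence so is $\lambda_0-\beta$. Moreover,

$$\|\lambda_0-\beta\|=|u(v)-\beta-\langle p,v\rangle|+\|p\|\le c+2.$$

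Thus $\lambda_0-\beta\in\Lambda$, and (2.2) gives $u(v)\le\lambda_0(v)-\beta=u(v)-\beta$. This is a contradiction.

The zero function therefore majorizes the attainable function $u$, and so it is attainable. ∎

**Proof in case (b).** Take $\Xi$ and $C$ from Definition 1.3 for the given $\varepsilon$. Fix $J^*\in K$ and integers $H\ge2$ and $n\ge1$.

For $j=0,\dots,n$, divide $[0,\tau]$ into $H^j$ equal intervals, called the intervals of level $j$. For a path $x$, let $m_j(t)\in B$ be its mean velocity on the interval of level $j$ containing $t$. The average of $m_j$ over any interval of level $j-1$ is the value of $m_{j-1}$ there.

For each $j\ge1$ we define a rule on the partition of level $j$. Put $M=H^j$ and, for $i=1,\dots,M$,

$$t_i=i\tau/M,\qquad d_i=x(t_i)-x(t_{i-1}),\qquad J_i=J[x(t_i),x(t_{i-1})],$$

with $t_0=0$ and $J_0=J^*$. On $[t_{i-1},t_i]$ the rule uses $J_{i-1}$, the operator that fits the *preceding* interval. There is thus no anticipation.

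Summation by parts expresses the remainder of this rule as

$$R_j=\sum_{i=1}^{M}\big[\Phi(x(t_i))-\Phi(x(t_{i-1}))-J_id_i\big]+\sum_{i=1}^{M}(J_i-J^*)(d_i-d_{i+1}),$$

where $d_{M+1}=0$. Fix $\xi\in\Xi$ and the corresponding function $Q$. Since $\|\xi\|\le1$,

$$|\langle\xi,R_j\rangle|\le\mu\tau+\sum_{i=1}^M q_\xi(d_i-d_{i+1}).$$

The $M/H$ terms with $i$ divisible by $H$ contribute at most $4L\tau/H$ in total. For every other $i$, the intervals numbered $i$ and $i+1$ lie in the same interval of level $j-1$. Comparing both of their mean velocities with that of the larger interval, we get

$$|\langle\xi,R_j\rangle|\le\mu\tau+\frac{4L\tau}H+2\int_0^\tau q_\xi(m_j-m_{j-1})\,dt.$$

Jensen's inequality on each interval of level $j-1$ gives

$$\int_0^\tau Q\Big(\frac{m_j+m_{j-1}}2\Big)dt\ge\int_0^\tau Q(m_{j-1})\,dt.$$

Hence, by (1.4),

$$2\int_0^\tau q_\xi(m_j-m_{j-1})\,dt\le2\varepsilon\tau+\int_0^\tau Q(m_j)\,dt-\int_0^\tau Q(m_{j-1})\,dt.$$

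Mix the $n$ rules with equal weights. The integrals telescope, and the resulting remainder satisfies

$$|\langle\xi,R(x)\rangle|\le\tau\Big(\mu+\frac{4L}H+2\varepsilon+\frac Cn\Big).$$

The mixed rule does not depend on $\xi$, so the same bound holds for $\|R(x)\|$. For large $H$ and $n$ it is at most $(\mu+3\varepsilon)\tau$. As $\varepsilon$ was arbitrary, the proof is complete. ∎

**Proof of Theorem 1.3.** After translations, assume that $\bar x=0$ and $\Phi(0)=0$. Then $0\in N(0)$ and $F_J=J+N$. Choose $\ell'>\ell$ and $\varepsilon>0$ such that

$$\theta=\ell'(\mu+\varepsilon)<1,\qquad \ell'/(1-\theta)\le\kappa.$$

All the radii introduced below depend only on $\ell$, $\delta$, $\mu$, $L$ and $\kappa$.

We claim that there is $\delta_1>0$ with the following property. Let $b\in N(a)$ and $y\in Y$, put $r=y-\Phi(a)-b$, and suppose that $\|a\|,\|b\|,\|r\|\le\delta_1$. Then there exist $a^+$ and $b^+\in N(a^+)$ with

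$$\|a^+-a\|\le\ell'\|r\|,\qquad \|y-\Phi(a^+)-b^+\|\le\theta\|r\|. \tag{2.4}$$

Assume that $r\ne0$, and put $\tau=\ell'\|r\|$. If $\delta_1$ is small, the pair $(a,\tau)$ is admissible for $U=B_\delta(0)$. Take the rule given by Proposition 2.1. We build a piecewise affine path with vertices $x_i=x(t_i)$, together with points $w_i\in N(x_i)$, starting from $t_0=0$ and $(x_0,w_0)=(a,b)$.

Suppose that the path has been built on $[0,t_i]$, where $t_i<\tau$. The rule then determines $t_{i+1}$ and $J_i$, regardless of how the path is continued. Set

$$y_i=J_ix_i+w_i+\frac{t_{i+1}-t_i}\tau\,r.$$

Then $\operatorname{dist}(y_i,F_{J_i}(x_i))\le(t_{i+1}-t_i)/\ell'$. Provided that $\|x_i\|,\|y_i\|\le\delta$, metric regularity of $F_{J_i}$ and the inequality $\ell<\ell'$ yield

$$x_{i+1}\in F_{J_i}^{-1}(y_i),\qquad\|x_{i+1}-x_i\|\le t_{i+1}-t_i.$$

Extend the path affinely to $x_{i+1}$, and put $w_{i+1}=y_i-J_ix_{i+1}\in N(x_{i+1})$. Thus

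$$w_{i+1}-w_i=\frac{t_{i+1}-t_i}\tau\,r-J_i(x_{i+1}-x_i). \tag{2.5}$$

By induction,

$$\|x_i\|\le\|a\|+\tau,\qquad\|w_i\|\le\|b\|+\|r\|+L\tau,\qquad\|y_i\|\le L\|x_i\|+\|w_i\|+\|r\|.$$

These bounds do not involve the number of steps. Hence the proviso holds at every step if $\delta_1$ is small.

The construction reaches $\tau$ after finitely many steps. Otherwise, extend the path by continuity to $\lim t_i$, and as a constant afterwards. The partition assigned to this path would contain all the $t_i$, although it is finite.

Let $(a^+,b^+)$ be the last pair $(x_k,w_k)$. Summing (2.5), we find that

$$y-\Phi(a^+)-b^+=-R(x).$$

Since $\|a^+-a\|\le\tau$ and $\|R(x)\|\le(\mu+\varepsilon)\tau=\theta\|r\|$, this proves (2.4).

Now iterate (2.4) with $y$ fixed, starting from $(a_0,b_0)$ with residual $r_0$. The iterates satisfy

$$\|r_k\|\le\theta^k\|r_0\|,\qquad\|a_{k+1}-a_k\|\le\ell'\theta^k\|r_0\|,\qquad b_k=y-\Phi(a_k)-r_k.$$

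Hence there is $\delta_2>0$ such that the conditions $\|a_0\|,\|y\|,\|r_0\|\le\delta_2$ keep all of $a_k$, $b_k$ and $r_k$ within the bound $\delta_1$. The sequence $\{a_k\}$ then converges, and by closedness of the graph of $N$ its limit belongs to $(\Phi+N)^{-1}(y)$. We have shown that

$$\operatorname{dist}(x,(\Phi+N)^{-1}(y))\le\kappa\|y-y'\| \tag{2.6}$$

whenever $y'\in\Phi(x)+N(x)$ and $\|x\|,\|y\|,\|y-y'\|\le\delta_2$.

It remains to remove the restriction on $y'$. Let $\|x\|,\|y\|\le\kappa\delta_2/(1+\kappa)$ and $\|y-y'\|>\delta_2$. Applying (2.6) at the point $(0,0)$ of the graph, we obtain

$$\operatorname{dist}(x,(\Phi+N)^{-1}(y))\le\|x\|+\kappa\|y\|\le\kappa\delta_2<\kappa\|y-y'\|.$$

So (2.6) holds for all $y'\in\Phi(x)+N(x)$, as required. ∎

**Proof of Theorem 1.4.** Sufficiency is case (a) of Theorem 1.3. If $X$ is not reflexive, take $x^{**}\in X^{**}\setminus X$ of norm 1, and let $\gamma=\operatorname{dist}(x^{**},X)>0$. Put $Y=\mathbb R$, $\Phi\equiv0$, $N\equiv\{0\}$, $\bar x=0$, and

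$$K=\{p\in X^*\mid\langle x^{**},p\rangle=1,\ \|p\|\le2/\gamma\}.$$

For any $d\in X$, the restriction of $x^{**}$ to $\{p\mid\langle p,d\rangle=0\}$ has norm $\operatorname{dist}(x^{**},\mathbb Rd)\ge\gamma$. Hence some $p\in K$ vanishes at $d$, and $K$ is a $0$-approximation of $\Phi$. Each $p\in K$ has norm at least 1, so $F_p$ is metrically regular with constant 1 and any radius. But $\Phi+N\equiv\{0\}$ is not metrically regular. ∎

**Remark 2.3** Weak* compactness of $K$ is no substitute for (a) or (b), even when $K$ is the generalized gradient. Let $X=\ell_1$, $Y=\mathbb R$, $\bar x=0$, and

$$\Phi(x)=\|x\|,\qquad N(x)=[-\|x\|,+\infty).$$

The dual unit ball $K=\partial\Phi(0)$ is a $0$-approximation of $\Phi$. For $p\in K$, the set $F_p(x)$ is a half-line with endpoint $\langle p,x\rangle-\|x\|$. Given $s>0$, add $\pm se_i$ to $x$, where $e_i$ is a unit coordinate vector and the sign is chosen so that $\pm p_i\le0$. This lowers the endpoint by at least $s-2|x_i|$, and $x_i\to0$ as $i\to\infty$. Thus every $F_p$ is metrically regular with constant 1 and any radius, whereas $\Phi+N\equiv[0,+\infty)$ is not metrically regular.

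## 3 Consequences and the implicit multifunction theorem

**Proof of Corollary 1.1.** Take $\ell_1>\ell_0>\ell$ and $r>\chi(K)$ with $\ell_1(\mu+r)<1$. Let $K'\subset K$ be the convex hull of a finite $r$-net in $K$. It is a compact $(\mu+r)$-approximation of $\Phi$ near $\bar x$. Choose $\nu\in(0,1/\ell_0)$ with $\ell_0/(1-\ell_0\nu)<\ell_1$.

Fix $J\in K'$. The multifunction $F_J$ is metrically regular with constant $\ell_0$ and some radius. If $\|J'-J\|\le\nu$, then $\{J\}$ is a $\nu$-approximation of $\Phi(\bar x)+J'(\cdot-\bar x)$. By Theorem 1.3 (b), all such $F_{J'}$ are metrically regular with constant $\ell_1$ and a common radius.

Finitely many balls of radius $\nu$ cover $K'$, so one radius serves all of $K'$. Theorem 1.3 (b) and Remark 2.1 now give

$$\operatorname{reg}(\Phi+N)\le\frac{\ell_1}{1-\ell_1(\mu+r)}.$$

It remains to let $\ell_1\to\ell$ and $r\to\chi(K)$. ∎

We turn to superposition operators. Let $Y=L^\infty([0,1];\mathbb R^m)$, let $T$ be a bounded linear operator from a Banach space $X$ to $L^\infty([0,1];\mathbb R^n)$, and let $\varphi:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz-continuous. Define

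$$\Phi(x)(t)=\varphi((Tx)(t)).$$

For $\rho>0$, let $C_\rho(t)$ be the closed convex hull of the generalized Jacobians $\partial\varphi(z)$ (see [6]) over all $z\in B_\rho((T\bar x)(t))$. Let $K_\rho$ consist of the operators $d\mapsto D(\cdot)(Td)(\cdot)$, where $D$ is measurable and $D(t)\in C_\rho(t)$ almost everywhere.

**Corollary 3.1** *In this setting, let $\bar x$ solve* (1.1)*. Suppose that for some $\rho>0$ all the $F_J$, $J\in K_\rho$, are metrically regular at $\bar x$ with a common constant $\ell$ and a common radius. Then $\operatorname{reg}(\Phi+N)\le\ell$.*

**Proof.** The sets $C_\rho(t)$ are essentially bounded by some $M$, so $K_\rho$ is bounded and convex.

We first check that it is a $0$-approximation. Let $z^i=Tx^i$, $i=1,2$, lie within $\rho/2$ of $T\bar x$. Let $\varphi_k$ be mollifications of $\varphi$ with radii less than $\rho/2$ and tending to zero. For almost all $t$, the matrices

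$$D_k(t)=\int_0^1\varphi_k'\big(z^2(t)+s(z^1(t)-z^2(t))\big)\,ds$$

belong to $C_\rho(t)$ and satisfy $D_k(z^1-z^2)=\varphi_k(z^1)-\varphi_k(z^2)$. Let $D$ be the weak limit in $L^2$ of a subsequence. By Mazur's lemma, $D(t)\in C_\rho(t)$ almost everywhere. Passing to the limit gives $D(z^1-z^2)=\varphi(z^1)-\varphi(z^2)$.

Next, the functionals

$$\langle\xi,y\rangle=\frac1{|E|}\int_E\langle e,y(t)\rangle\,dt,$$

where $E$ has positive measure $|E|$ and $e$ is a unit vector, form a norming set. For each of them,

$$q_\xi(d)\le2M\Big(\frac1{|E|}\int_E\|(Td)(t)\|^2dt\Big)^{1/2}\le2M\|T\|\,\|d\|.$$

By Remark 2.1, $K_\rho$ is uniformly convexifying, and Theorem 1.3 applies. ∎

For example, take $X=W^{1,\infty}\times L^\infty$ with elements $(s,u)$. Let $N(s,u)=\{-\dot s\}$ on an arbitrary closed subset of $X$, and let $N$ be empty elsewhere. Corollary 3.1 is then a linearization principle for the nonsmooth control system $\dot s=\varphi(s,u)$ under state, control and endpoint constraints, none of which needs to be convex.

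Corollary 1.1, together with the elementary uniqueness estimate (3.1) below, recovers the theorem of [15]. In fact, when the linearizations are uniformly *strongly* regular, neither (a) nor (b) is needed, because the classical method of continuity applies. The obstruction in Theorem 1.4 is thus tied to the lack of uniqueness.

**Proposition 3.1** *Let $X$ and $Y$ be any Banach spaces, let $\bar x$ solve* (1.1)*, and let $K$ be a $\mu$-approximation of $\Phi$ near $\bar x$. Suppose that there are neighborhoods $O$ of $\bar x$ and $W$ of $0$ such that, for every $J\in K$, the mapping $y\mapsto F_J^{-1}(y)\cap O$ is single-valued and Lipschitz-continuous on $W$ with constant $\ell$, where $\ell\mu<1$. Then $(\Phi+N)^{-1}$ has a single-valued localization around $(0,\bar x)$ with Lipschitz constant $\kappa_0=\ell/(1-\ell\mu)$.*

**Proof.** Assume again that $\bar x=0$ and $\Phi(0)=0$. Since $K$ is bounded, any two points $(x^i,w^i)$ of the graph of $N$ near the origin satisfy

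$$\|x^1-x^2\|\le\ell\|J(x^1-x^2)+w^1-w^2\|\quad\forall\,J\in K.$$

Fix $J^*\in K$, and put $\Phi_s=(1-s)J^*+s\Phi$ for $s\in[0,1]$. By convexity, $K$ is a $\mu$-approximation of each $\Phi_s$. Choosing $J$ accordingly, we get

$$\|x^1-x^2\|\le\kappa_0\|y^1-y^2\| \tag{3.1}$$

for all points $(x^i,y^i)$ of the graph of $\Phi_s+N$ near the origin.

Suppose that $\Phi_s+N$ is metrically regular, as it is for $s=0$. Then small right-hand sides have small solutions. By (3.1), the inverse has a single-valued localization with Lipschitz constant $\kappa_0$, and in particular $\operatorname{reg}(\Phi_s+N)\le\kappa_0$. By Theorem 1.1, $\Phi_{s'}+N$ is metrically regular whenever $|s'-s|(2L+\mu)\kappa_0<1$, where $L$ is a bound for $K$. Finitely many such steps lead to $s=1$. ∎

Finally, let $\Sigma$ be a metric space with metric $d_\Sigma$, let $\Phi:\Sigma\times X\to Y$, and denote by $S(\sigma)$ the solution set of the parametric GE

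$$\Phi(\sigma,x)+N(x)\ni0.$$

**Theorem 3.1** *Let $\bar x\in S(\bar\sigma)$, and let $\Phi(\bar\sigma,\cdot)$, $N$ and $K$ satisfy the hypotheses of Theorem 1.3. Suppose that $K$ is a $\mu$-approximation of $\Phi(\sigma,\cdot)$ on $B_\delta(\bar x)$ for all $\sigma$ near $\bar\sigma$, and that $\Phi(\cdot,\bar x)$ is continuous at $\bar\sigma$.*

*Then for each $\kappa>\ell/(1-\ell\mu)$ there are neighborhoods $\mathcal U$ of $\bar\sigma$ and $U$ of $\bar x$ such that*

$$\operatorname{dist}(x,S(\sigma))\le\kappa\operatorname{dist}(0,\Phi(\sigma,x)+N(x))\quad\forall\,\sigma\in\mathcal U,\ \forall\,x\in U. \tag{3.2}$$

*If, in addition, $\Phi(\cdot,x)$ is Lipschitz-continuous on $\mathcal U$ with constant $L_0$ for all $x\in U$, then $S$ has the Aubin property:*

$$\operatorname{dist}(x,S(\sigma))\le\kappa L_0\,d_\Sigma(\sigma,\sigma')\quad\forall\,\sigma,\sigma'\in\mathcal U,\ \forall\,x\in S(\sigma')\cap U.$$

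**Proof.** Put $y_\sigma=\Phi(\bar\sigma,\bar x)-\Phi(\sigma,\bar x)$ and $\Phi_\sigma=\Phi(\sigma,\cdot)+y_\sigma$. All the mappings $\Phi_\sigma$ take the same value at $\bar x$, and so they have the same linearizations (1.2). By Theorem 1.3, the multifunctions $\Phi_\sigma+N$ are metrically regular at $\bar x$ with constant $\kappa$ and a radius independent of $\sigma$ near $\bar\sigma$.

Since $S(\sigma)=(\Phi_\sigma+N)^{-1}(y_\sigma)$ and $y_\sigma\to0$ as $\sigma\to\bar\sigma$, this gives (3.2). If $x\in S(\sigma')$, then $\Phi(\sigma,x)-\Phi(\sigma',x)\in\Phi(\sigma,x)+N(x)$, and the second assertion follows from (3.2). ∎

## References

[1] B. Beauzamy. Opérateurs uniformément convexifiants. Studia Math. 57 (1976), 103–139.

[2] R. Cibulka and A.L. Dontchev. A nonsmooth Robinson's inverse function theorem in Banach spaces. Math. Program. 156 (2016), 257–270.

[3] R. Cibulka, A.L. Dontchev, and V.M. Veliov. Lyusternik–Graves theorems for the sum of a Lipschitz function and a set-valued mapping. SIAM J. Control Optim. 54 (2016), 3273–3296.

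[4] R. Cibulka and M. Fabian. On primal regularity estimates for set-valued mappings. J. Math. Anal. Appl. 438 (2016), 444–464.

[5] R. Cibulka, M. Fabian, and A.D. Ioffe. On primal regularity estimates for single-valued mappings. J. Fixed Point Theory Appl. 17 (2015), 187–208.

[6] F.H. Clarke. Optimization and Nonsmooth Analysis. Wiley, New York, 1983.

[7] Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: an efficient reduction for large action spaces. Proc. 56th ACM Symposium on Theory of Computing, 2024.

[8] A.V. Dmitruk, A.A. Milyutin, and N.P. Osmolovskii. Lyusternik's theorem and the theory of extrema. Russian Math. Surveys 35 (1980), No. 6, 11–51.

[9] A.L. Dontchev and R.T. Rockafellar. Implicit Functions and Solution Mappings. 2nd edition. Springer, New York, 2014.

[10] A. Drucker. High-confidence predictions under adversarial uncertainty. ACM Trans. Comput. Theory 5 (2013), No. 3.

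[11] M. Fabian and D. Preiss. A generalization of the interior mapping theorem of Clarke and Pourciau. Comment. Math. Univ. Carolin. 28 (1987), 311–324.

[12] M. Fishelson, N. Golowich, M. Mohri, and J. Schneider. High-dimensional calibration from swap regret. Preprint, 2025.

[13] L.M. Graves. Some mapping theorems. Duke Math. J. 17 (1950), 111–114.

[14] A.D. Ioffe. Metric regularity. Theory and applications – a survey. arXiv:1505.07920, 2015.

[15] A.F. Izmailov. Strongly regular nonsmooth generalized equations. Math. Program. 147 (2014), 581–590; revised version, February 2015.

[16] B.S. Mordukhovich. Variational Analysis and Generalized Differentiation I. Springer, Berlin, 2006.

[17] Zs. Páles. Inverse and implicit function theorems for nonsmooth maps in Banach spaces. J. Math. Anal. Appl. 209 (1997), 202–220.

[18] B. Peng. High dimensional online calibration in polynomial time. Preprint, 2025.

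[19] B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. Proc. 56th ACM Symposium on Theory of Computing, 2024.

[20] S. Shalev-Shwartz. Online learning and online convex optimization. Found. Trends Mach. Learn. 4 (2012), 107–194.

[21] C. Stegall. Optimization of functions on certain subsets of Banach spaces. Math. Ann. 236 (1978), 171–176.

[22] S.L. Troyanski. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces. Studia Math. 37 (1971), 173–180.
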